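\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Counterfactual Explainability within a District:\\
A Gaussian Barrier for Pick-Freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual explainability splits the variance of an outcome among its
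causes and their interactions. Causes linked by unmeasured confounding form
a district, and it has been proposed to treat them as a single factor. We ask
how much of a district's explainability can be assigned to its members by a
pick-freeze formula whose inputs stay on the data distribution. Suppose the
$K$ factors are a delocalized rotation of standardized i.i.d.\ sources with
all moments finite. Let $g$ be the variance of the largest Gaussian
convolution factor of the source law. We prove that the largest share,
averaged over linear outcomes, tends to $g$ if the explainability measure
must be nonnegative, and to $2g$ if it may be signed. As a consequence, the
smallest mean absolute correlation between these factors and any model-X
knockoffs tends to $\max(1-2g,0)$, although the factors are uncorrelated. We
also construct uncorrelated laws, with log-density Hessian arbitrarily close
to that of the standard Gaussian, for which the share is
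$O(K^{-1/2}\log^3K)$. If the inputs may be at Kullback-Leibler divergence one
from the data distribution, this is the worst-case rate for such laws up to
the logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} Causality, Global sensitivity analysis,
Knockoffs, Partial identification, Unmeasured confounding.

\section{Introduction}

Explanatory variables often share causes that nobody has measured. Test
scores reflect common abilities, gene expression levels reflect common
regulators, and asset returns reflect common shocks. To attribute the
variation of an outcome to such variables, one has to say how much belongs to
each of them and how much to what lies behind them.

\citet{gao2024} describe explanations by a probability measure on a Boolean
algebra of clauses, such as ``explained by $W_1$'' and ``explained by the
interaction of $W_1$ and $W_2$''. The measure is generated by the pick-freeze
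formula: draw a second copy of the inputs, substitute some of its
coordinates, and record the mean squared change in the outcome. They show
that the measure is nonnegative when the inputs are independent, and they
handle causally dependent factors by applying the formula to the independent
noises of a causal model. For a \emph{district}, a set of factors linked by
unmeasured confounding, they suggest in their Section 6 that the whole set be
treated as one factor. This article studies how far that suggestion can be
improved.

\subsection{Why might a district be divisible?}

Consider the causal model
\begin{equation}\label{eq:latent}
  W_k=h_k(Z,E_k),\quad k=1,\dots,K,\qquad Y=f(W),
\end{equation}
where $Z,E_1,\dots,E_K$ are independent and unobserved, and $Z$ may have any
dimension. The counterfactual explainability of $W_k$ is obtained by
redrawing $E_k$. Many models of this form give the same law of $W$. The
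choice $Z=W$ credits everything to the confounder, so the question is how
much the other choices can credit to the factors. Two examples suggest that
the answer is ``almost everything'' when the dependence is weak.

\begin{example}\label{ex:gauss}
Let $W\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest
eigenvalue $\lambda$. Then $W$ has the law of $Z+\sqrt\lambda E$ with
$Z\sim N(0,\Sigma-\lambda I)$ and $E\sim N(0,I)$. In this model every $W_k$
explains a share $\lambda$ of the outcome $Y=W_k$. The share is close to $1$
when $\Sigma$ is close to $I$.
\end{example}

\begin{example}\label{ex:single}
Let $W$ have density $e^{-V}$ with
$(1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I$. Fix $k$ and let $Z$
consist of all the factors other than $W_k$. Then $W_k$ explains a share
$\E\Var(W_k\mid Z)/\Var(W_k)\ge(1-\epsilon)/(1+\epsilon)$ of $Y=W_k$. No
Gaussian assumption is needed, but the model depends on $k$.
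\end{example}

We will show that the conclusion of Example \ref{ex:gauss} can fail
completely under the assumption of Example \ref{ex:single}. For every
$\epsilon>0$ there are laws for which, in every compatible model, the average
factor explains a vanishing share of its own variance as $K\to\infty$.

\subsection{Towards a Gaussian barrier}

The obstruction is the central limit theorem. Let $W'$ be the second copy and
substitute a random subset of its coordinates into $W$. A linear combination
with many small weights then changes by a sum of many small independent
terms, and so it acquires Gaussian noise. If the substitution leaves the law
of $W$ unchanged, the linear combination must have contained that noise
already.

This suggests the following quantity. For a law $\mu$ on $\R$, its
\emph{Gaussian variance} is
\begin{equation}\label{eq:g}
  g(\mu)=\max\{v\ge0:\ \mu=\nu*N(0,v)\text{ for some probability law }\nu\}.
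\end{equation}
When $W$ is a delocalized rotation of i.i.d.\ sources with law $\mu$, a
rigorous version of the argument bounds the explained share by $2g(\mu)$.
Nonnegativity of the explainability measure halves the bound, and we prove
this by examining interactions of arbitrarily high order. Both constants are
attained.

\subsection{Overview of this article}

In Section \ref{sec:pairs}, we review earlier work and define pick-freeze
measures for dependent factors. Section \ref{sec:barrier} states the main
theorem and its consequences for districts and for knockoffs. Section
\ref{sec:rate} gives a rate for the laws in Example \ref{ex:single}, and
Section \ref{sec:discussion} discusses the scope of the results. Proofs are
in Appendix \ref{app:proofs}.

\medskip\noindent\textbf{Conventions.}
Write $[K]=\{1,\dots,K\}$ and $-S=[K]\setminus S$. For random vectors $W,W'$,
the \emph{hybrid} $W^S$ takes its coordinates from $W'$ on $S$ and from $W$
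on $-S$. The Euclidean norm is $\|\cdot\|$, the characteristic function of
$\mu$ is $\hat\mu$, and $\KL$ is the Kullback-Leibler divergence.

\section{Pick-freeze with dependent factors}\label{sec:pairs}

\subsection{Literature review}

For independent inputs and an independent copy, the pick-freeze formula of
\citet{jansen1999} computes the upper sensitivity index of
\citet{sobol1993}. For dependent inputs, an independent copy produces hybrids
outside the data distribution, a problem documented by \citet{hooker2021}.
One can instead redraw each subset from its conditional law \citep{hart2018},
but the resulting measure is signed \citep[Section 2.3]{gao2024}. The
generalized functional ANOVA \citep{hooker2007,ferrere2026} gives up full
orthogonality. Causal approaches redraw independent noises
\citep{gao2024,janzing2024}. Later work has bounded counterfactual
heritability \citep{lei2026} and developed inference for independent
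treatments \citep{zhang2025}.

Our starting point is Appendix B of \citet{gao2024}, which constructs the
explainability measure without the ANOVA decomposition. The algebraic part of
that construction uses only the fact that swapping $W_k$ and $W_k'$ preserves
the law of $(W,W')$. This property defines model-X knockoffs
\citep{candes2018}, which exist for dependent variables and have been used to
measure feature importance \citep{watson2021,blesch2023}. Knockoffs built
from conditional independence are studied by \citet{dreassi2024}.
\citet{bates2021} assess knockoffs by their mean absolute correlation with
the originals. Their benchmark is a lower bound computed from the covariance
matrix, and it is zero when the variables are uncorrelated.

The closest precedent for the role of \eqref{eq:g} is in linear factor
analysis. The Darmois-Skitovich theorem and its extensions show that linear
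representations in independent variables are essentially unique apart from
their Gaussian components \citep[Chapters 3 and 10]{kagan1973}. Here the
alternative representation may be nonlinear, and the pair $(W,W')$ need not
come from any latent variable. In this generality the barrier appears only in
high dimension, as Example \ref{ex:single} shows.

\subsection{Pick-freeze pairs and their explainability measures}

A \emph{pair} consists of two random vectors $W,W'\in\R^K$ with the same law
and arbitrary dependence. For a bounded measurable $f$, put
\[
  \overline\tau^2_S=\tfrac12\E\{f(W)-f(W^S)\}^2,\qquad S\subseteq[K].
\]
By M\"obius inversion, there are unique numbers $c_R=c_R(f)$ such that
\begin{equation}\label{eq:mobius}
  \Var(f(W))-\overline\tau^2_S=\sum_{R\subseteq-S}c_R
  \quad\text{for all }S\subseteq[K].
\end{equation}
The explanation algebra of \citet{gao2024} has one atom
$(\wedge_{k\in R}W_k)\wedge(\wedge_{k\notin R}\neg W_k)$ for each
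$R\subseteq[K]$. If $\Var(f(W))>0$, giving this atom the mass
$c_R/\Var(f(W))$ defines the unique signed measure $\xi$ of total mass one
with
\begin{equation}\label{eq:xi}
  \xi(\vee_{k\in S}W_k\Rightarrow f(W))
  =\frac{\overline\tau^2_S}{\Var(f(W))}.
\end{equation}
The atom $R=\emptyset$ holds what is left unassigned. For $S=[K]$, we also
use \eqref{eq:xi} for square-integrable $f$.

\begin{definition}\label{def:pair}
Let $P$ be the data distribution, with covariance matrix $\Sigma\ne0$.
\begin{enumerate}
\item A pair is \emph{nonnegative} if $c_R(f)\ge0$ for all $R$ and all
  bounded measurable $f$.
\item Its \emph{extrapolation} is
  $\max_{S\subseteq[K]}\KL(\text{law of }W^S\,\|\,P)$. The pair is
  \emph{exact} if this is zero.
\item Its \emph{resolution} is $r=\E\|W-W'\|^2/(2\tr\Sigma)$.
\end{enumerate}
\end{definition}

If $W\sim P$ and $\Sigma=I$, the resolution is the average of
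$\xi(\vee_{k=1}^KW_k\Rightarrow\beta^\top W)$ over unit vectors $\beta$.
It also equals $1-K^{-1}\sum_k\Cor(W_k,W_k')$. For independent factors, an
independent copy is exact and nonnegative and has resolution one. For any
$P$, the choice $W'=W\sim P$ is exact and nonnegative and has resolution
zero.

We call $(W,W')$ a \emph{knockoff pair} if its law is unchanged by swapping
$W_k$ and $W_k'$ for any $k$. A knockoff pair with $W\sim P$ is exact. We
call $(W,W')$ a \emph{latent pair} if $W_k=h_k(Z,E_k)$ and
$W_k'=h_k(Z,E_k')$ as in \eqref{eq:latent}, where $E'$ is a copy of $E$
independent of $(Z,E)$.

\begin{proposition}\label{prop:latent}
A latent pair is a nonnegative knockoff pair. On clauses involving only
$W_1,\dots,W_K$, its measure $\xi$ is the counterfactual explainability in
model \eqref{eq:latent}. In particular,
$\xi(\vee_{k=1}^KW_k\Rightarrow Y)=\E\Var(Y\mid Z)/\Var(Y)$.
\end{proposition}

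\begin{example}
Knockoff pairs need not be nonnegative. Let $W_1,W_2$ be independent
Rademacher variables, $W'=-W$ and $Y=W_1W_2$. Then
$\xi(W_2\Rightarrow Y)=2$ and $\xi(W_1\vee W_2\Rightarrow Y)=0$, so the atom
$W_1\wedge\neg W_2$ has mass $-2$.
\end{example}

\section{The Gaussian barrier}\label{sec:barrier}

\subsection{Rotated independent sources}\label{sec:sources}

Let $\mu$ have mean zero, variance one and finite moments of all orders. For
each $K$ in an infinite set, let $U=U^{(K)}$ be a $K\times K$ orthogonal
matrix. We assume that these matrices are \emph{delocalized}:
\[
  u_K:=\max_{j,k}|U_{jk}|\to0.
\]
Normalized Hadamard matrices and discrete cosine transforms are examples. Let
$P_K$ be the law of $W=U^\top X$, where the sources $X_1,\dots,X_K$ are
i.i.d.\ with law $\mu$. The covariance matrix of $P_K$ is $I$, and each
$X_j=(UW)_j$ is a function of the factors.

Let $g=g(\mu)\in[0,1]$. The maximum in \eqref{eq:g} is attained, by L\'evy's
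continuity theorem. Hence $A+\sqrt gN\sim\mu$ for some $A$ independent of
$N\sim N(0,1)$. For a function $\phi$ with finite positive variance under
$\mu$, define
\[
  \gamma(\phi)=\frac{\E\Var(\phi(A+\sqrt gN)\mid A)}{\Var(\phi(A+\sqrt gN))}.
\]
For $\phi(x)=x$, this equals $g$.

\begin{theorem}[Gaussian barrier]\label{thm:main}
In the setting above, consider any sequence of pairs with $W,W'\sim P_K$,
extrapolation $o(K)$ and resolution $r_K$.
\begin{enumerate}
\item[(a)] We have $\limsup_Kr_K\le2g$.
\item[(b)] If the pairs are nonnegative, then $\limsup_Kr_K\le g$. More
  generally, for every $\phi$ with finite positive variance under $\mu$,
  \begin{equation}\label{eq:main}
    \limsup_K\frac1K\sum_{j=1}^K
    \xi\big(\vee_{k=1}^KW_k\Rightarrow\phi(X_j)\big)\le\gamma(\phi).
  \end{equation}
\item[(c)] For every $K$, there is an exact knockoff pair with $r_K=2g$.
  There is also an exact latent pair with $r_K=g$ for which every summand in
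  \eqref{eq:main} equals $\gamma(\phi)$, for every $\phi$.
\end{enumerate}
\end{theorem}

Both pairs in (c) are explicit. Since rotation preserves the standard
Gaussian law, we can write $W=Z+\sqrt gE$ with $E\sim N(0,I)$ independent of
$Z$. The knockoff pair replaces $E$ by $-E$, and the latent pair redraws $E$.
The theorem says that no other construction does better in the limit. To
exceed either bound by a fixed margin, a pair with margins $P_K$ must have
extrapolation of order at least $K$.

\begin{example}
If $g>0$, then $\mu$ has a density that extends to an entire function. So
$g=0$ for the Laplace and logistic laws. The same holds for any non-Gaussian
density that agrees with a Gaussian density outside a bounded interval,
however small and smooth the modification. For an equal mixture of
$N(\pm a,1-a^2)$, we have $g=1-a^2$, because $\hat\mu(t)e^{vt^2/2}$ is
unbounded for larger $v$. See Table \ref{tab:examples}.
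\end{example}

\begin{table}[t]
\centering
\caption{Limits given by Theorem \ref{thm:main} and Corollary
\ref{cor:knockoff} for standardized sources.}\label{tab:examples}
\medskip
\begin{tabular}{lcc}
\toprule
Source law & Best nonnegative & Smallest knockoff\\
 & resolution & correlation\\
\midrule
Gaussian & $1$ & $0$\\
Equal mixture of $N(\pm a,1-a^2)$ & $1-a^2$ & $\max(2a^2-1,0)$\\
Laplace or logistic & $0$ & $1$\\
Gaussian modified on an interval & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consequences for districts and knockoffs}

The first consequence is a partial identification result under unmeasured
confounding.

\begin{corollary}[Explainability within a district]\label{cor:district}
Consider the setting of Section \ref{sec:sources}.
\begin{enumerate}
\item[(a)] Fix $\phi$ as in Theorem \ref{thm:main}. Let $\mathcal I_K$ be the
  set of values taken by the average counterfactual explainability in
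  \eqref{eq:main}, over all models \eqref{eq:latent} with $W\sim P_K$. Then
  \[
    [0,\gamma(\phi)]\subseteq\mathcal I_K\subseteq[0,\gamma(\phi)+o(1)].
  \]
\item[(b)] Let $\rho$ be the maximal correlation between $A$ and
  $A+\sqrt gN$, so that $1-\rho^2=\inf_\phi\gamma(\phi)$. Then
  \[
    \sup\ \inf_f\ \xi\big(\vee_{k=1}^KW_k\Rightarrow f(W)\big)\to1-\rho^2,
  \]
  where the supremum is over exact nonnegative pairs and the infimum is over
  all $f$ with $0<\Var(f(W))<\infty$.
\end{enumerate}
\end{corollary}

Treated as one factor, the district explains all of $\phi(X_j)$. When $g=0$,
part (a) says that its members together receive a vanishing part of this on
average, in every model \eqref{eq:latent}. For these laws and outcomes,
essentially nothing can be added to the proposal of \citet{gao2024}.

\begin{corollary}[Knockoff correlation]\label{cor:knockoff}
In the setting of Section \ref{sec:sources},
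\[
  \inf\ \frac1K\sum_{k=1}^K|\Cor(W_k,W_k')|\to\max(1-2g,0),
\]
where the infimum is over all knockoff pairs with $W\sim P_K$.
\end{corollary}

The covariance-based lower bound is $0$ for all these laws. With logistic
sources, the true limit is $1$: every valid knockoff is nearly a duplicate of
the original, whatever algorithm produced it.

\section{A rate for nearly independent factors}\label{sec:rate}

We now return to Example \ref{ex:single}. Let $\mathcal P_K(\epsilon)$ be the
set of laws on $\R^K$ with density $e^{-V}$, where $V$ is twice continuously
differentiable and $(1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I$. In
this section, the margins of a pair are constrained only through its
extrapolation. This covers models \eqref{eq:latent} that fit the data
distribution approximately.

\begin{theorem}[Resolution versus extrapolation]\label{thm:rate}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
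\item[(a)] There is a constant $C_\epsilon$ with the following property. For
  every $K\ge2$ that is the order of a Hadamard matrix, some
  $P\in\mathcal P_K(\epsilon)$ has uncorrelated coordinates and is such that,
  for all $\delta\in[0,K]$, every pair with extrapolation at most $\delta$
  has
  \[
    r\le C_\epsilon\sqrt{\frac{1+\delta}{K}}\,(\log K)^3.
  \]
\item[(b)] For every $K$, every $P\in\mathcal P_K(\epsilon)$ and every
  $\delta\in[0,K]$, some latent pair has extrapolation at most $\delta$ and
  $r\ge\frac14\sqrt{\delta/K}$.
\end{enumerate}
\end{theorem}

For $1\le\delta\le K$, the bounds agree up to a factor
$O_\epsilon(\log^3K)$. The law in (a) is a rotation of sources whose Gaussian
density is perturbed by rapidly oscillating cosines. We borrow that kind of
perturbation from the lower bound of \citet{chewi2021} for Langevin sampling.
Part (b) conditions on a noisy observation of $W$, as in the proximal sampler
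of \citet{lee2021}.

\section{Discussion}\label{sec:discussion}

For independent factors, pick-freeze is exact, nonnegative and of resolution
one. Our results show that arbitrarily weak dependence, in the sense of
$\mathcal P_K(\epsilon)$, can leave exact pairs with almost no resolution.
Neither the covariance matrix nor the conditional variances reveal this, so
Gaussian examples give a misleading impression of what is possible.

The results have three limits of scope.
\begin{enumerate}
\item They concern measures generated by one copy $W'$, in which unselected
  factors stay fixed. They do not cover schemes that draw a separate copy for
  each subset, or causal models in which one factor affects another.
\item The exact constants are proved for orthogonal mixing of identically
  distributed sources. We do not know the answer for a general mixing matrix.
\item For exact pairs, Theorem \ref{thm:rate} leaves a gap. Choosing $k$ at
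  random in Example \ref{ex:single} gives resolution of order $1/K$, whereas
  our upper bound is $K^{-1/2}\log^3K$.
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

We use the following standard facts. See \citet{boucheron2013} for
(F1)--(F3) and \citet{bakry2014} for the functional inequalities in (F4).
\begin{enumerate}
\item[(F1)] If $X_j$ are i.i.d.\ and centred, $\|u\|=1$ and $p\ge2$, then
  $\E|\sum_ju_jX_j|^p\le C_p\E|X_1|^p$ (Marcinkiewicz-Zygmund inequality).
\item[(F2)] Let $P$ be a product law on $\R^K$, and let $F$ change by at most
  $2/K$ when one coordinate changes. Then $H=F-\E_PF$ satisfies
  $\E_Pe^{tH}\le e^{t^2/(2K)}$ for all real $t$, and hence
  $\E_Pe^{KH^2/4}\le\sqrt2$. If $\KL(Q\|P)\le\delta$, the inequality
  $\E_QG\le\KL(Q\|P)+\log\E_Pe^G$ then gives
  \[
    \E_QH\le\sqrt{2\delta/K},\qquad\E_QH^2\le4(1+\delta)/K.
  \]
\item[(F3)] Let $X_j$ be i.i.d.\ with $\E\phi(X_j)=0$ and $|\phi|\le1$, let
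  $\psi$ be $1$-Lipschitz, and let $T\subset\R^K$ be bounded. By
  symmetrization and the Ledoux-Talagrand contraction principle,
  \[
    \E\sup_{y\in T}\sum_j\psi(y_j)\phi(X_j)
    \le2\,\E\sup_{y\in T}\sum_j\eta_jy_j,
  \]
  where the $\eta_j$ are independent Rademacher variables.
\item[(F4)] Let $P$ have density $e^{-V}$ with
  $\alpha I\preceq\nabla^2V\preceq\beta I$ and $\alpha>0$. Its covariance
  matrix lies between $\beta^{-1}I$ and $\alpha^{-1}I$ (Cram\'er-Rao and
  Brascamp-Lieb inequalities). If $Q$ has a smooth positive density, then
  $\KL(Q\|P)\le(2\alpha)^{-1}\E_Q\|\nabla\log(dQ/dP)\|^2$ (logarithmic
  Sobolev inequality). Any $Q$ can be coupled with $P$ so that the mean
  squared distance is at most $2\KL(Q\|P)/\alpha$ (Talagrand's inequality).
\end{enumerate}
If a pair has extrapolation at most $\delta$ and $S$ is a random set
independent of the pair, then the law of $W^S$ is also within divergence
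$\delta$ of $P$, by convexity of $\KL$.

\subsection{Proof of Proposition \ref{prop:latent}}

\begin{proof}
Swapping $W_k$ and $W_k'$ amounts to swapping $E_k$ and $E_k'$, which
preserves the joint law. Redrawing $E_S$ in \eqref{eq:latent} turns $W$ into
$W^S$, so \eqref{eq:xi} is the definition of counterfactual explainability.

Given $Z$, the factors are independent and $W'$ is an independent copy. Let
$\sigma_R^2(Z)\ge0$, $R\neq\emptyset$, be the variance components in the
conditional ANOVA of $f$. Jansen's formula gives
$\overline\tau^2_S=\sum_{R\cap S\ne\emptyset}\E\sigma_R^2(Z)$. Therefore
$c_R=\E\sigma^2_R(Z)\ge0$ for $R\ne\emptyset$,
$\overline\tau^2_{[K]}=\E\Var(Y\mid Z)$, and
$c_\emptyset=\Var(\E[Y\mid Z])\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\delta_K=o(K)$ be the extrapolation, and put
\[
  D=W'-W,\qquad X=UW,\qquad X'=UW',\qquad
  \theta_j=\frac12\sum_kU_{jk}^2D_k^2.
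\]
Let $J$ be uniform on $[K]$ and independent of the pair. The matrix
$(U_{jk}^2)$ is doubly stochastic, so $r_K=\E\theta_J$. By (F1), every moment
of $D_k$ is bounded uniformly in $k$ and $K$. By Jensen's inequality, the
same holds for $\theta_J$.

Every subsequence therefore has a further subsequence along which
\[
  (\theta_J,X_J,X_J')\xrightarrow{d}(\theta,X_*,X_*')
  \quad\text{and}\quad r_K\to\E\theta.
\]
It suffices to prove (a) and (b) along such a subsequence, which we now fix.
Let $\Delta=X_*'-X_*$, let $N$ be a standard Gaussian variable independent of
$(\theta,X_*,X_*')$, and define
\[
  X_*(s)=X_*+s\Delta+\sqrt{2s(1-s)\theta}\,N,\qquad s\in[0,1].
\]
We determine the law of the limit in three lemmas.

\begin{lemma}\label{lem:clt}
Fix $s\in[0,1]$. Let $S$ contain each $k$ independently with probability $s$,
independently of $(W,W',J)$. Then
\[
  (\theta_J,X_J,X_J',(UW^S)_J)\xrightarrow{d}(\theta,X_*,X_*',X_*(s)).
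\]
Moreover, $X_*(s)$ has law $\mu$ and is independent of $\theta$.
\end{lemma}

\begin{proof}
We have
\[
  (UW^S)_j=X_j+s(X_j'-X_j)+\sum_k(\one\{k\in S\}-s)U_{jk}D_k.
\]
Given $(W,W')$, the last sum has independent centred terms and variance
$2s(1-s)\theta_j$. Compare each term with a Gaussian variable of the same
variance by a third-order Taylor expansion. This shows that the conditional
characteristic function of the sum at $t$ differs from
$e^{-s(1-s)\theta_jt^2}$ by at most $|t|^3\sum_k|U_{jk}D_k|^3$. The
expectation of this error is $O(|t|^3u_K)$, uniformly in $j$. Hence the joint
characteristic functions converge, which proves the first claim.

For the second claim, let $\phi$ be continuous with $|\phi|\le1$ and
$\int\phi\,d\mu=0$. Let $\psi$ be $1$-Lipschitz with $|\psi|\le1$. The vector
$D$ may depend on $W^S$ in any way, so we take a supremum over its possible
values. For $B>0$, define
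\[
  F(x)=\sup_{d\in[0,B]^K}\frac1K\sum_j
  \psi\Big(\sum_kU_{jk}^2d_k\Big)\phi(x_j).
\]
By (F3) and $\sum_jU_{jk}^4\le u_K^2$,
\[
  \E F(X)\le\frac{2B}K\sum_k\E\Big|\sum_j\eta_jU_{jk}^2\Big|\le2Bu_K.
\]
The law of $UW^S$ is within divergence $\delta_K$ of $\mu^{\otimes K}$, so
(F2) gives $\E F(UW^S)\le2Bu_K+\sqrt{2\delta_K/K}$.

Now take $d_k=\min(D_k^2/2,B)$. Replacing $\theta_J$ by $\sum_kU_{Jk}^2d_k$
causes a mean absolute error of $K^{-1}\sum_k\E(D_k^2/2-B)_+\le C/B$, where
$C$ depends only on $\mu$. Thus
\[
  \E\big[\psi(\theta_J)\phi((UW^S)_J)\big]
  \le2Bu_K+\sqrt{2\delta_K/K}+C/B.
\]
Letting $K\to\infty$ and then $B\to\infty$ gives
$\E[\psi(\theta)\phi(X_*(s))]\le0$. The same holds for $-\phi$, so the
expectation is zero. These test functions determine the joint law, and the
second claim follows.
\end{proof}

\begin{lemma}\label{lem:rigid}
Almost surely, for all real $a,b$,
\begin{equation}\label{eq:rigid}
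  \E\big[e^{iaX_*+ibX_*'}\mid\theta\big]=\hat\mu(a+b)\,e^{ab\theta}.
\end{equation}
Consequently, $\theta\le2g$ almost surely.
\end{lemma}

\begin{proof}
Work under the conditional law given $\theta$. By Lemma \ref{lem:clt}, for
almost every value of $\theta$ we have $X_*(s)\sim\mu$ for all rational
$s\in[0,1]$, and then for all $s\in[0,1]$ by continuity. In particular, $X_*$
and $X_*'$ have all moments. For $n\ge1$,
\[
  \E X_*(s)^n=\sum_{0\le l\le n/2}\binom n{2l}(2l-1)!!\,
  \{2s(1-s)\theta\}^l\,\E(X_*+s\Delta)^{n-2l},
\]
where $(-1)!!=1$. This polynomial in $s$ is constant, so its coefficient of
$s^n$ vanishes:
\[
  \sum_{0\le l\le n/2}\binom n{2l}(2l-1)!!\,(-2\theta)^l\,\E\Delta^{n-2l}=0.
\]
These equations determine the moments of $\Delta$ recursively. They say that
the Hermite polynomials for variance $2\theta$ have mean zero, so they are
satisfied by $N(0,2\theta)$. A Gaussian law is determined by its moments, and
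therefore $\Delta\sim N(0,2\theta)$.

It follows that $s\mapsto\E e^{it(X_*+s\Delta)}$ is an entire function for
each real $t$. Since $X_*(s)\sim\mu$, it equals
$\hat\mu(t)e^{s(1-s)\theta t^2}$ on $[0,1]$, and hence for all $s$. Taking
$a=(1-s)t$ and $b=st$ proves \eqref{eq:rigid} when $a+b\ne0$. Continuity
gives the remaining case.

Finally, take $a=b=t/2$. Then $\hat\mu(t)e^{\theta t^2/4}$ is a
characteristic function, so $\theta/2\le g$.
\end{proof}

\begin{lemma}\label{lem:positive}
If the pairs are nonnegative, then $\theta\le g$ almost surely.
\end{lemma}

\begin{proof}
Let $\phi$ be real, bounded and continuous, and let $f_j(w)=\phi((Uw)_j)$.
For $q\in[0,1]$, take $S$ as in Lemma \ref{lem:clt} with $s=1-q$. Averaging
\eqref{eq:mobius} over $S$ and $j$ gives
\[
  \Var(\phi(X_1))-\tfrac12\E\{\phi(X_J)-\phi((UW^S)_J)\}^2
  =\frac1K\sum_j\sum_Rc_R(f_j)\,q^{|R|}.
\]
The right side is a polynomial in $q$ with nonnegative coefficients. By Lemma
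\ref{lem:clt}, the left side tends to $\Cov(\phi(X_*),\phi(X_*(1-q)))$.

Apply this to the real and imaginary parts of
$\Phi(x)=\sum_{l=1}^Lz_le^{it_lx}$, where $z_l\in\mathbb C$ and the $t_l$ are
nonzero real numbers. Add the two results and the constant $|\E\Phi(X_*)|^2$.
We find that
\[
  G(q)=\operatorname{Re}\E\big[\Phi(X_*)\overline{\Phi(X_*(1-q))}\big]
\]
is a pointwise limit on $[0,1]$ of polynomials with nonnegative coefficients.
So all its forward differences are nonnegative.

We can compute $G$. Using \eqref{eq:rigid} with $a=t-(1-s)t'$ and $b=-st'$,
\[
  \E\big[e^{itX_*-it'X_*(s)}\mid\theta\big]
  =\hat\mu(t-t')\,e^{ab\theta-s(1-s)\theta t'^2}
  =\hat\mu(t-t')\,e^{-stt'\theta}.
\]
Hence
\[
  G(q)=\sum_{l,m}z_l\bar z_m\,\hat\mu(t_l-t_m)\,\E e^{-(1-q)t_lt_m\theta},
\]
where the sum is real because the form is Hermitian. Since $\theta$ is
bounded, $G$ is smooth, and so $G^{(n)}(0)\ge0$ for every $n$:
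\[
  \sum_{l,m}(z_lt_l^n)\overline{(z_mt_m^n)}\,
  \hat\mu(t_l-t_m)\,\E\big[\theta^ne^{-t_lt_m\theta}\big]\ge0.
\]
The $z_l$ are arbitrary, so the matrix with entries
$\hat\mu(t_l-t_m)\E[\theta^ne^{-t_lt_m\theta}]$ is positive semidefinite.

Let $\theta^*$ be the essential supremum of $\theta$. We may assume
$\theta^*>0$. The law of $\theta$ reweighted by $\theta^n/\E\theta^n$
converges to the point mass at $\theta^*$ as $n\to\infty$. So the matrix
$(\hat\mu(t_l-t_m)e^{-t_lt_m\theta^*})$ is positive semidefinite. Multiplying
its $l$-th row and column by $e^{\theta^*t_l^2/2}$ shows that
\[
  \Big(\hat\mu(t_l-t_m)\,e^{\theta^*(t_l-t_m)^2/2}\Big)_{l,m}
\]
is positive semidefinite. This matrix depends only on differences, so the
restriction $t_l\ne0$ can be removed by translation. By Bochner's theorem,
$\hat\mu(t)e^{\theta^*t^2/2}$ is a characteristic function. Thus
$\theta^*\le g$.
\end{proof}

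\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $r_K\to\E\theta$, Lemmas \ref{lem:rigid} and \ref{lem:positive} give
(a) and the first claim in (b).

For \eqref{eq:main}, first let $\phi$ be bounded and continuous. Fix a value
$\theta\le g$, and let $N_0,N_1,N_2$ be standard Gaussian variables,
independent of each other and of $A$. The variables
\[
  T_m=A+\sqrt{g-\theta}\,N_0+\sqrt\theta\,N_m,\qquad m=1,2,
\]
have joint characteristic function \eqref{eq:rigid}. Therefore
\[
  \tfrac12\E\big[\{\phi(X_*)-\phi(X_*')\}^2\mid\theta\big]
  =\E\Var(\phi(T_1)\mid A,N_0)\le\E\Var(\phi(T_1)\mid A).
\]
The last term is $\gamma(\phi)\Var(\phi(X_1))$. Averaging over $\theta$ and
using weak convergence proves \eqref{eq:main} for such $\phi$. Bounded
continuous functions are dense in $L_2(\mu)$. Both
$(\E\{\phi(X_J)-\phi(X_J')\}^2)^{1/2}$ and $(\E\Var(\phi(T_1)\mid A))^{1/2}$
are $2$-Lipschitz functions of $\phi\in L_2(\mu)$, for every $K$. This
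extends the bound to general $\phi$.

For (c), let $X_j=A_j+\sqrt gN_j$, where the $(A_j,N_j)$ are independent
copies of $(A,N)$. Put $Z=U^\top(A_j)_j$ and $E=U^\top(N_j)_j$. Then
$W=Z+\sqrt gE$, and $E\sim N(0,I)$ is independent of $Z$. With
$W'=Z-\sqrt gE$, a swap changes the sign of one $E_k$, so this is a knockoff
pair. Its resolution is $2g$. With $W'=Z+\sqrt gE'$, we obtain a latent pair
of resolution $g$. Conditioning on $Z$ is the same as conditioning on
$(A_j)_j$, so Proposition \ref{prop:latent} shows that each summand in
\eqref{eq:main} equals $\gamma(\phi)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:district} and \ref{cor:knockoff}}

Theorem \ref{thm:main} applies to every admissible sequence of pairs,
including one that comes within $1/K$ of the relevant supremum or infimum.
Its bounds are therefore uniform over exact pairs.

\begin{proof}[Proof of Corollary \ref{cor:district}]
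In (a), the second inclusion follows from Proposition \ref{prop:latent} and
\eqref{eq:main}. For the first, start with the latent model in Theorem
\ref{thm:main}(c). With probability $p$, according to a coin recorded in $Z$,
use the model $Z=W$ instead. This gives the value $(1-p)\gamma(\phi)$.

In (b), the infimum over $f$ is at most the average in \eqref{eq:main} for
each $\phi$. So the limit superior is at most
$\inf_\phi\gamma(\phi)=1-\rho^2$. Conversely, \citet{witsenhausen1975} showed
that, for i.i.d.\ pairs $(A_j,X_j)$, the maximal correlation between the
vectors $(A_j)_j$ and $(X_j)_j$ equals that of a single pair. The latent pair
in Theorem \ref{thm:main}(c) therefore has
$\Var(\E[f(W)\mid Z])\le\rho^2\Var(f(W))$ for all $f$. By Proposition
\ref{prop:latent}, it explains a share of at least $1-\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:knockoff}]
The mean absolute correlation is at least $\max(1-r_K,0)$, so Theorem
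\ref{thm:main}(a) gives the lower bound. For the upper bound, use the
knockoff pair from the proof of part (c), built from a Gaussian factor of
variance $v=\min(g,1/2)$. All its correlations $\Cor(W_k,W_k')$ equal $1-2v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}[Proof of (a)]
Throughout, $C$ denotes constants that depend only on $\epsilon$.

\emph{The law.} Let $\mu$ have density proportional to
\[
  \Big(1+\frac\epsilon3\,\omega(x)\Big)e^{-x^2/2},\qquad
  \omega(x)=\sum_{n\ge1}\frac{\cos(2^nx)}{n^24^n}.
\]
The function $\omega$ is twice continuously differentiable, with
$|\omega|\le1/3$, $|\omega'|\le1$ and $|\omega''|\le2$. It follows that
$|\{\log(1+\epsilon\omega/3)\}''|\le\epsilon$. Let $U$ be a normalized
Hadamard matrix, so $|U_{jk}|=K^{-1/2}$, and let $P$ be the law of $U^\top X$
with $X\sim\mu^{\otimes K}$. Then $P\in\mathcal P_K(\epsilon)$. Its
covariance matrix is $\Var(X_1)I$, and $\Var(X_1)\ge2/3$ by (F4).

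Each term in the series for the density has a positive Fourier transform.
Keeping only the $n$-th term gives
\[
  \hat\mu(2^n)\ge a_n:=\frac{\epsilon}{8n^24^n}.
\]
Put $b_n=4^{1-n}\log(2/a_n)$, so that $b_n\le Cn4^{-n}$.

\emph{Truncation.} Take a pair with extrapolation at most $\delta\le K$. Put
$\lambda=(1+\delta)/K\le2$, $D=W'-W$, and
\[
  \theta=\frac{\|D\|^2}{2K},\qquad
  \tilde\theta=\frac1{2K}\sum_kD_k^2\,\one\{|D_k|\le K^{1/4}\}.
\]
Then $r\le\frac32\E\theta$. By (F4), each of $W$ and $W'$ can be coupled with
a vector of law $P$ at mean squared distance at most $4\delta$. On an
extension of the probability space we can thus write $D=\bar D+\Gamma$, where
$\E\|\Gamma\|^2\le16\delta$ and, by (F1), $\E\bar D_k^4\le C$. In particular,
$r\le C$. Since $|D_k|\le2\max(|\bar D_k|,|\Gamma_k|)$,
\[
  D_k^2\,\one\{|D_k|>K^{1/4}\}
  \le4\bar D_k^2\,\one\{|\bar D_k|>K^{1/4}/2\}+4\Gamma_k^2.
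\]
Taking expectations and summing gives
\begin{equation}\label{eq:trunc}
  \E(\theta-\tilde\theta)\le C(K^{-1/2}+\delta/K)\le C\sqrt\lambda.
\end{equation}

\emph{One frequency.} Let $S$ be a uniformly random subset of $[K]$,
independent of the pair. Given $(W,W')$, the variable $(UW^S)_j$ is a
constant plus $\sum_k\eta_kU_{jk}D_k/2$, with independent Rademacher signs
$\eta_k$. Since $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$, we have for
$0\le t\le K^{1/4}$,
\[
  \big|\E[\cos(t(UW^S)_j)\mid W,W']\big|
  \le\prod_k\Big|\cos\frac{tD_k}{2\sqrt K}\Big|\le e^{-t^2\tilde\theta/4}.
\]
For $2^n\le K^{1/4}$, let
\[
  H_n=\hat\mu(2^n)-\frac1K\sum_j\cos(2^n(UW^S)_j),\qquad
  B_n=\{\tilde\theta>b_n\}.
\]
On $B_n$, the choice of $b_n$ gives $\E[H_n\mid W,W']\ge a_n/2$. On the other
hand, (F2) gives $\E H_n^2\le4\lambda$. Hence
\begin{equation}\label{eq:tail}
  \Pr(B_n)\le16\lambda/a_n^2\le C\lambda n^416^n.
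\end{equation}

\emph{Summing over frequencies.} Let $\ell=\log_2K$, and let $M$ be the
largest integer with $4^M\le\lambda^{-1/2}\ell^{-2}$. If $M<1$, the claim
follows from $r\le C$. Otherwise $2^M\le K^{1/4}$, $M\le\ell$ and
$4^{-M}\le4\sqrt\lambda\,\ell^2$. By considering the first $n\le M$ for which
$B_n$ occurs, we see that
\[
  \tilde\theta\le b_M+\sum_{n=2}^Mb_{n-1}\one_{B_n}+\theta\,\one_{B_1}.
\]
The first term is at most $C\sqrt\lambda\,\ell^3$. By \eqref{eq:tail}, the
sum has expectation at most $C\lambda M^54^M\le C\sqrt\lambda\,\ell^3$. For
the last term, use $\theta\le(\|\bar D\|^2+\|\Gamma\|^2)/K$ and the
Cauchy-Schwarz inequality to get
\[
  \E[\theta\,\one_{B_1}]\le C\Pr(B_1)^{1/2}+16\delta/K\le C\sqrt\lambda.
\]
Together with \eqref{eq:trunc}, this proves $r\le C\sqrt\lambda\,\ell^3$.
\end{proof}

\begin{proof}[Proof of (b)]
If $\delta=0$, take $W'=W\sim P$. Otherwise let
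$h=\sqrt{\delta/K}\in(0,1]$. Let $Z=W_0+\sqrt hN$, where $W_0\sim P$ and
$N\sim N(0,I)$ are independent. Given $Z=z$, the law $\pi_z$ of $W_0$ has
density proportional to $e^{-V_z}$, where $V_z(w)=V(w)+\|w-z\|^2/(2h)$.

Let $m_z$ minimize $V_z$, and let $Q_z=N(m_z,\frac h{1+h}I)$. The Hessian of
$V_z$ is within $\epsilon$ of $(1+1/h)I$ in operator norm, so
\[
  \Big\|\nabla\log\frac{dQ_z}{d\pi_z}(w)\Big\|
  =\big\|\nabla V_z(w)-(1+1/h)(w-m_z)\big\|\le\epsilon\|w-m_z\|.
\]
By (F4) with $\alpha=1/h$, we get
$\KL(Q_z\|\pi_z)\le\epsilon^2Kh^2/2\le\delta$.

Draw $W$ and $W'$ independently from $Q_Z$ given $Z$. This is a latent pair,
because $Q_z$ is a product law. Every hybrid has law $\E Q_Z$, while
$P=\E\pi_Z$. By joint convexity of $\KL$, the extrapolation is at most
$\delta$. Finally, $\frac12\E\|W-W'\|^2=Kh/(1+h)\ge Kh/2$, and
$\tr\Sigma\le2K$ by (F4). Therefore $r\ge h/4$.
\end{proof}

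\end{document}
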